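# Bandit Multiple Hypothesis Testing with Undecided Arms in Place of an Unknown Base Arm

Claude

*Autonomous unpublished manuscript*

## 1 Problem Formulation

An agent compares the arms in $\mathcal M=\{1,\dots,m\}$ with a base arm, numbered $0$. Pulling arm $i$ returns an observation with an unknown distribution $p_i$, and all observations are independent. The distributions belong to a known class $\mathcal P$ with a pseudometric $d$. In each round, the base arm and every undecided arm are pulled once. After any round, the agent may irrevocably accept or reject any of the hypotheses
$$H_0^i:\ p_i=p_0\qquad\text{against}\qquad H_1^i:\ d(p_i,p_0)\ge\epsilon ,$$
where $0<\epsilon\le1$. The family-wise error rates (FWER) must satisfy
$$E_1=\mathbb P[\text{some } i \text{ with } p_i=p_0 \text{ is rejected}]\le\alpha,\qquad E_2=\mathbb P[\text{some } i \text{ with } d(p_i,p_0)\ge\epsilon \text{ is accepted}]\le\beta \tag{1}$$
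on every instance. Either decision is allowed for an arm that satisfies neither hypothesis.

We take $\alpha,\beta\le1/100$ and put $\delta=\min(\alpha,\beta)$. Let $m_a$ be the number of arms in $\mathcal M$ with $p_i=p_0$. Let $S(r)$ be the first time at which fewer than $r$ arms are undecided, so that $S=S(1)$ is the run time. The letters $C$ and $c$ denote positive absolute constants.

This sampling protocol comes from [1], where arms are compared through their means and there is no indifference zone. In that setting, an unknown base arm is handled by doubling the confidence radius. When whole distributions are compared, an unknown base arm has a polynomial cost:

- On $k$ symbols, at constant total variation distance, a test needs order $k^{1/2}$ observations against a known distribution [2] and $k^{2/3}$ against an unknown one [3].
- For real observations compared on partitions into $k$ intervals, the two rates are $k^{1/2}$ [4] and $k^{4/5}$ [5].

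The established remedy is to sample the base arm much more often than the others [6, 7, 8]. Kumar, Pote and Scarlett [9] use it to cluster many distributions that take boundedly many distinct values. It does not shorten our experiment, because the base arm yields one observation per round. Another remedy uses an accurate prediction of the base distribution, supplied from outside [10].

We show that the undecided arms can replace the missing observations of the base arm, with no assumption that they resemble it or each other.

**General convex classes.** Suppose that $\mathcal P$ is convex, and that $n$ observations of an arm suffice for a test at separation $\epsilon/2$ when $N$ observations of the base arm are available. Then all but $\tilde O(nN+n^4)$ arms can be decided in $\tilde O(n)$ rounds (Theorem 2). Here $\tilde O$ hides powers of $\log n$ and $\log(m/\delta)$. By that time the base arm has been pulled only $\tilde O(n)$ times, however large $N$ is. The test is used as a black box.

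**Finite alphabets.** For total variation on $k$ symbols, $\epsilon\le1/100$ and $r\le m/4$, the optimal worst-case median of $S(r)$ is, up to absolute constants,
$$T(r)=\frac{\sqrt{kL(m)}+L(m)}{\epsilon^2}+\Big(\frac{k^2L(r)}{r\,\epsilon^4}\Big)^{1/3},\qquad L(r)=\log\frac r\delta . \tag{2}$$
One algorithm attains this for all $r$ at once (Theorems 7 and 8). If $m_a\ge1$, its whole run time is $O(T(m_a))$ with probability at least $1-\delta$. This bound falls as the number of true null hypotheses grows. The optimal two-sample test [8] with a Bonferroni correction has $L(m)$ in place of $L(r)/r$.

| observations | known base | unknown base, one arm | unknown base, this paper | arms left undecided |
|---|---|---|---|---|
| $k$ symbols | $k^{1/2}$ | $k^{2/3}$ | $k^{1/2}$ | $k^{1/2}$ |
| real, $k$ intervals | $k^{1/2}$ | $k^{4/5}$ | $k^{1/2}$ | $k^{2}$ |

*Table 1: Numbers of rounds, and our bounds on the arms left over, for constant $\epsilon$ and up to logarithmic factors.*

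## 2 The Bandit Algorithm

Sections 2 and 3 rest on the following assumption.

**Assumption 1.** *The class $\mathcal P$ is convex. There is a $[0,1]$-valued test $g$ such that, for all $p,q\in\mathcal P$ and independent $X\sim q^{N}$ and $Y\sim p^{n}$,*
$$\mathbb E\,g(X,Y)\ge0.9\ \text{ if } p=q,\qquad \mathbb E\,g(X,Y)\le0.1\ \text{ if } d(p,q)\ge\epsilon/2 .$$

The algorithm tests every arm, including the base arm, against a mixture of undecided arms. If the base arm passes, all arms can be decided. If it fails, the arms that pass can be rejected.

The difficult case is that almost all arms fail. We then extract from $g$ a statistic that tells some pairs of arms apart. At least one member of each such pair must differ from the base arm, and the same statistic identifies one that does.

By at most doubling $n$, we may assume that $n=2^J$ with $J\ge1$. Set $\zeta=(\delta/m)^6$ and $\Lambda=\lceil C\log(m/\delta)\rceil$, with $C$ sufficiently large.

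Fix a nonempty set $W$ of arms and let $q_W=|W|^{-1}\sum_{a\in W}p_a\in\mathcal P$. A *pick* chooses a uniformly random arm of $W$ and takes up to $n$ unused observations from it. With $N\Lambda$ picks we obtain independent $X^1,\dots,X^\Lambda\sim q_W^N$, and we define
$$f(y)=\frac1\Lambda\sum_{l=1}^\Lambda g(X^l,y),\qquad F(p)=\mathbb E_{Y\sim p^n}f(Y). \tag{3}$$

For $K\in\{1,2,4,\dots,n/2\}$, view the argument of $f$ as $K$ consecutive blocks, each with two halves of length $\ell=n/(2K)$. With $a,b$ independent and uniform on $W$, define the block distributions
$$\nu_0=\mathbb E\,[p_a^\ell\otimes p_a^\ell],\qquad \nu_1=\mathbb E\,[p_a^\ell\otimes p_b^\ell],\qquad \nu_v=(1-v)\nu_0+v\nu_1 .$$
A *context* consists of a uniform $v\in[0,1]$, a uniform position $j\le K$, and independent blocks from $\nu_v$ in the other $K-1$ positions. It requires at most $n$ picks. Draw $M=256n^2J^2\Lambda$ independent contexts. For a block $z$, let $\phi_K(z)$ be the average, over these contexts, of $f$ with $z$ placed in the vacant position.

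For $\phi=\phi_K$, let $\mathcal L_\phi(a,b)$ be the law of the average of $R=2^{16}J^2K$ independent evaluations of $\phi$ on blocks from $p_a^\ell\otimes p_b^\ell$. Let $\rho_\phi(a;b,b')$ be the Kolmogorov distance between $\mathcal L_\phi(a,b)$ and $\mathcal L_\phi(a,b')$. It vanishes if $p_b=p_{b'}$, and it satisfies the triangle inequality in its last two arguments.

The next proposition handles the difficult case. Its proof combines a hybrid argument with the classical variance inequality for Hájek projections.

**Proposition 1.** *Fix $W$ and $f$, and suppose that $F(q_W)-|W|^{-1}\sum_{a\in W}F(p_a)\ge1/4$. With probability at least $1-e^{-\Lambda}$ over the contexts, there is a $K$ for which at least $|W|^2/(8nJ)$ ordered pairs $(a,b)\in W^2$ satisfy $\rho_{\phi_K}(a;a,b)\ge15/16$.*

*Proof.* Let $h_K$ be the mean of $f$ when its argument consists of $K$ equal blocks, each drawn from an independently picked arm. Then $h_1$ is the average of the $F(p_a)$, and $h_n=F(q_W)$. Hence $h_{2K}-h_K\ge\gamma:=1/(4J)$ for some $K$, which we fix.

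Let $G(v)=\int f\,d\nu_v^K$, so that $G(0)=h_K$ and $G(1)=h_{2K}$. Let $f_{v,j}(z)$ be the mean of $f$ with $z$ in position $j$ and independent $\nu_v$ blocks elsewhere. Put
$$\bar\phi_v=\frac1K\sum_j f_{v,j},\qquad \bar\phi=\int_0^1\bar\phi_v\,dv=\mathbb E\phi_K .$$
The product rule gives $G'(v)=K\int\bar\phi_v\,d(\nu_1-\nu_0)$. Therefore
$$\int\bar\phi\,d(\nu_1-\nu_0)\ge\gamma/K. \tag{4}$$

Next,
$$\int(\bar\phi_v-G(v))^2d\nu_v\overset{(a)}\le\frac1K\sum_j\operatorname{Var}_{\nu_v}(f_{v,j})\overset{(b)}\le\frac{\operatorname{Var}_{\nu_v^K}(f)}K\le\frac1{4K}.$$
Here (a) is Jensen's inequality. Step (b) is Bessel's inequality, since centered functions of different blocks are orthogonal.

Write $\|\cdot\|$ for the norm of $L^2(\nu_0+\nu_1)$, and let $\kappa=\int_0^1G(v)\,dv$. Since $\nu_v\ge\min(v,1-v)(\nu_0+\nu_1)$, Minkowski's inequality yields
$$\|\bar\phi-\kappa\|\le\int_0^1\frac{dv}{\sqrt{4K\min(v,1-v)}}=\sqrt{2/K}. \tag{5}$$

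We have $\mathbb E\|\phi_K-\bar\phi\|\le M^{-1/2}$, and replacing one context changes this norm by at most $\sqrt2/M$. By McDiarmid's inequality, with probability at least $1-e^{-\Lambda}$,
$$\|\phi_K-\bar\phi\|\le2\sqrt{\Lambda/M}\le\gamma/(4K).$$
On this event, (4) and (5) show that $\psi=\phi_K-\kappa$ satisfies $\int\psi\,d(\nu_1-\nu_0)\ge\gamma/(2K)$ and $\|\psi\|\le2/\sqrt K$.

Define
$$s_{ab}=\int\psi\,d(p_a^\ell\otimes p_b^\ell-p_a^\ell\otimes p_a^\ell),\qquad \sigma_{ab}^2=\int\psi^2\,d(p_a^\ell\otimes p_b^\ell+p_a^\ell\otimes p_a^\ell).$$
Averaging over $a$ and $b$ gives
$$\mathbb E_{a,b}\Big[s_{ab}-\frac{8\sigma_{ab}}{\sqrt R}\Big]\ge\frac{\gamma}{2K}-\frac{16}{\sqrt{KR}}=\frac\gamma{4K}\ge\frac1{8nJ}.$$
Since $s_{ab}\le1$, the bracket is positive for at least a fraction $1/(8nJ)$ of the pairs. For such a pair, apply Chebyshev's inequality at the midpoint of the means of $\mathcal L_{\phi_K}(a,a)$ and $\mathcal L_{\phi_K}(a,b)$. Their distribution functions differ there by at least $1-4\sigma_{ab}^2/(Rs_{ab}^2)\ge15/16$. □

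Define
$$T_0=2^{16}nJ^2\Lambda,\qquad B=N\Lambda+nJM,\qquad I=64nJ,\qquad r_0=8IJB. \tag{6}$$
Building $f$ and all the $\phi_K$ takes at most $B$ picks.

Consider an independent data set with $T_0$ observations per arm. It supplies $\Lambda$ independent evaluations of $f$ on each arm. It also supplies $\Lambda$ independent draws from each $\mathcal L_\phi(a,b)$, using the first half of the data of $a$ and the second half of the data of $b$. We estimate $F$ by empirical means and $\rho_\phi$ by empirical distribution functions.

Call an estimate *accurate* if its error is at most $0.01$. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, each estimate is inaccurate with probability at most $\zeta$. Each estimate uses only the data of the arms that it names.

In Algorithm 1, hats mark estimates from the search data and tildes mark estimates from the test data.

> **Algorithm 1** Multiple Hypothesis Testing with Undecided Arms as a Reference
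>
> **Input:** $\mathcal M,g,\alpha,\beta$. **Initialize:** $U=\mathcal M$.
>
> While $|U|\ge r_0$, run the following *stage*, at most $\lceil12\log m\rceil$ times.
>
> 1. Run $3T_0$ rounds. Split the new observations into auxiliary, search and test data, each with $T_0$ observations per arm.
> 2. Set $W=U$. While $|W|>|U|/2$, run the following *iteration*, at most $I$ times.
>    - Build $f$ and the $\phi_K$ from $W$, using auxiliary data. Go to step 3 if these data run out.
>    - While some distinct $a,b\in W$ have $\hat\rho_\phi(a;a,b)\ge0.9$ for one of these $\phi$, record $(a,b,\phi)$ and remove $a$ and $b$ from $W$.
> 3. If some $f$ of this stage has $\tilde F(p_0)\ge0.4$, take the first such $f$. Accept every $i\in U$ with $\tilde F(p_i)\ge0.3$, reject the others, and **stop**.
> 4. Reject every $i\in U$ with $\tilde F(p_i)\ge0.5$ for some $f$ of this stage. For each record $(a,b,\phi)$ of this stage, reject every $i\in\{a,b\}$ with $\tilde\rho_\phi(a;i,0)\ge0.1$. Remove the rejected arms from $U$.
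>
> **Final step:** If arms remain, run $\Lambda\max(N,n)$ more rounds. For each remaining arm, average $\Lambda$ independent evaluations of $g$ with arm $0$ as the reference. Accept the arm if the average is at least $1/2$, and reject it otherwise.

## 3 Analysis

We identify an event of probability at least $1-\delta$ on which all decisions are correct. We then bound the run time on the same event.

### 3.1 FWER of the Algorithm

Condition on the history before a stage, and put $u=|U|$, so that $m\ge u\ge 8IJB$. For the analysis, supply a separate independent batch of auxiliary observations for every iteration, every one of its $B$ picks, and every arm. This version can be coupled to agree with the actual stage as long as no arm is picked more than $\Lambda$ times.

Call the stage *good* if the following hold.

- **(G1)** No arm is picked more than $\Lambda$ times.
- **(G2)** In every iteration, $F(q_W)\ge0.89$, and $F(p_i)\le0.11$ for every $i\in\{0,\dots,m\}$ with $d(p_i,q_W)\ge\epsilon/2$.
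- **(G3)** In every iteration in which the hypothesis of Proposition 1 holds, so does its conclusion.
- **(G4)** For no $\phi$ of the stage are there $B$ disjoint pairs $(a,b)$ whose estimates $\hat\rho_\phi(a;a,b)$ are all inaccurate.
- **(G5)** All estimates used in steps 3 and 4 are accurate.

The number of picks of a given arm is dominated by a $\mathrm{Bin}(IB,2/u)$ variable, whose mean is at most $1$. Hence (G1) fails with probability at most $m/\Lambda!\le m\zeta$.

Apply Assumption 1, Hoeffding's inequality and Proposition 1 conditionally in each iteration. They show that (G2) or (G3) fails with probability at most $I(m+3)\zeta$. The test data are independent of step 2, so (G5) fails with probability at most $(I(m+1)+m)\zeta$.

Property (G4) needs more care, because $W$ depends on the search data. We use a description-length argument, as in adaptive data analysis [11]. Fix all auxiliary batches, and all random choices in the contexts other than the picked arms. These are independent of the search data. Each $\phi$ is now determined by its iteration, its value of $K$, and a list of $B$ picked arms, so there are at most $IJm^B$ candidates. For a fixed candidate, the estimates for disjoint pairs are independent. Thus
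$$\mathbb P[\text{(G4) fails}]\le IJm^B\cdot m^{2B}\zeta^B\le m^4\zeta .$$

A stage therefore fails to be good with probability at most $2m^4\zeta$. The final step makes an error with probability at most $m\zeta$. Let $\mathcal G$ be the event that all stages are good and the final step, if reached, makes no error. Then
$$\mathbb P[\mathcal G^c]\le\big(2m^4\lceil12\log m\rceil+m\big)\zeta\le\delta. \tag{7}$$

Suppose that $\mathcal G$ holds. If step 3 accepts $i$, then $F(p_i)\ge0.29$ and $F(p_0)\ge0.39$. By (G2), both distributions are at distance less than $\epsilon/2$ from the same $q_W$. Hence $d(p_i,p_0)<\epsilon$.

Now let $p_i=p_0$. If step 3 applies, then $\tilde F(p_i)\ge0.38$ and $i$ is accepted. Otherwise every $f$ has $\tilde F(p_i)<0.42$, and every estimate $\tilde\rho_\phi(a;i,0)$ used in step 4 is at most $0.01$. So $i$ is not rejected.

Consequently $E_1\le\delta$ and $E_2\le\delta$, which proves (1).

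### 3.2 Run Time of the Algorithm

**Theorem 2.** *Under Assumption 1, with $n\ge2$, Algorithm 1 satisfies (1). On every instance, with probability at least $1-\delta$,*
$$S(r_0)\le C\,n\,(\log n)^2\,\log m\,\log\frac m\delta,\qquad\text{where}\quad r_0\le C\,(nN+n^4)(\log n)^5\log\frac m\delta .$$
*If $m_a\ge r_0$, the same bound holds for the whole run time $S$.*

*Proof.* The bound on $r_0$ follows from (6). If $m<r_0$, then $S(r_0)=0$. Otherwise, we claim that a good stage either stops in step 3 or rejects at least $u/12$ arms. Suppose that it does not stop.

First assume that $|W|^{-1}\sum_{a\in W}F(p_a)>0.6$ in some iteration. Then at least $|W|/6\ge u/12$ arms have $F(p_a)\ge0.51$. By (G5), step 4 rejects all of them.

Now assume that this average is at most $0.6$ in every iteration. By (G2) and (G3), each iteration has a $\phi$ with at least $|W|^2/(8nJ)$ ordered pairs satisfying $\rho_\phi(a;a,b)\ge15/16$. Such pairs have $a\neq b$. An arm lies in at most $2|W|$ ordered pairs, so a greedy choice gives at least
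$$\frac{|W|}{32nJ}\ge\frac{u}{64nJ}$$
disjoint ones. By (G4) and $B\le u/(128nJ)$, at least $u/(128nJ)$ of these have $\hat\rho_\phi\ge0.9$. Each of those loses a member before the iteration ends.

Every iteration thus removes at least $u/(128nJ)=u/(2I)$ arms from $W$. Step 2 therefore ends with $|W|\le u/2$, having made at least $u/4$ disjoint records. By (G4), at most $IJB\le u/8$ records rest on an inaccurate estimate. Each of the other records satisfies
$$\rho_\phi(a;a,0)+\rho_\phi(a;b,0)\ge\rho_\phi(a;a,b)\ge0.89 .$$
By (G5), step 4 rejects $a$ or $b$. At least $u/8$ arms are rejected, and the claim follows.

On $\mathcal G$, fewer than $r_0$ arms therefore remain after at most $\lceil12\log m\rceil$ stages of $3T_0$ rounds each. This is the stated bound.

Finally, on $\mathcal G$ an arm with $p_i=p_0$ is never removed in step 4. If $m_a\ge r_0$, the number of undecided arms can fall below $r_0$ only through step 3, which ends the experiment. □

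The number of rounds in Theorem 2 is optimal for large $m$, up to logarithmic factors and the factor $2$ in the separation. To see this, suppose that an algorithm satisfies (1) and has $\mathbb P[S(r)\le t]\ge0.99$ on every instance, for some $r\le m/20$. Give one uniformly chosen arm $t$ observations from $p$. Give the base arm and all other arms $t$ observations each from $q$. The chosen arm is accepted by round $t$ with probability at least $0.9$ if $p=q$, and at most $\beta$ if $d(p,q)\ge\epsilon$. This is a test as in Assumption 1, at separation $\epsilon$, with $n=t$ and $N=mt$.

The next corollary starts directly from tests for a known base arm.

**Corollary 3.** *Let $\mathcal P$ be convex and $d\le d_{\rm TV}$. Suppose that for each known $q\in\mathcal P$, some test with $n\ge2$ observations distinguishes $q$ from every $p\in\mathcal P$ with $d(p,q)\ge\epsilon/4$, with both error probabilities at most $0.01$. Suppose also that $\mathcal P$ has a total variation $\eta$-net of size $e^H$, where $\eta=\min(\epsilon/16,1/(100n))$. Then Theorem 2 holds with this $n$ and $N=\lceil C(H+1)/\eta^2\rceil$.*

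*Proof.* From $N$ observations of $q$, the minimum distance estimate [12, Chapters 6–7] returns a net element $\hat q$ with $d_{\rm TV}(\hat q,q)\le4\eta$, with probability at least $0.99$. Apply the test for $\hat q$ to the observations of $p$.

If $p=q$, it accepts with probability at least $0.98-4n\eta\ge0.9$. If $d(p,q)\ge\epsilon/2$, then $d(p,\hat q)\ge\epsilon/4$ whenever the estimate succeeds, so it accepts with probability at most $0.02$. □

A finite net is not always needed. For densities on the line, let $d_k(p,q)$ be the supremum of $\sum_j|p(A_j)-q(A_j)|$ over partitions into $k$ intervals $A_j$. Uniformity on $[0,1]$ can be tested at $d_k$-distance $\epsilon$, with any fixed error probability, from $O(\sqrt k/\epsilon^2)$ observations [4].

**Corollary 4.** *For the class of all densities on $\mathbb R$, with $d=d_k$, Theorem 2 holds with $n=O(\sqrt k/\epsilon^2)$ and $N=O(n^2)$.*

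*Proof.* Take $n=\lceil C\sqrt k/\epsilon^2\rceil$ and $N=\lceil Cn^2\rceil$. The reference sample cuts the line into $N+1$ cells. Map an observation in the $j$th cell to a uniform point of the $j$th of $N+1$ equal subintervals of $[0,1]$.

If $p=q$, the cell labels follow a Pólya urn that starts with one ball per cell. The mapped sample is then within total variation $n^2/N$ of an iid uniform sample.

If $d_k(p,q)\ge\epsilon/2$, some union $A$ of at most $k$ intervals has $p(A)-q(A)\ge\epsilon/4$. Consider the image of the cells that meet $A$. Its probability under the mapped distribution is at least $p(A)$. Its length is at most $\hat q(A)+k/N$, where $\hat q$ is the empirical reference distribution. With probability at least $0.99$, this length is at most $q(A)+\epsilon/8$. The mapped distribution is then at $d_{2k+1}$-distance at least $\epsilon/8$ from uniform.

The uniformity test of [4], with error probability $0.01$, therefore gives Assumption 1. □

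## 4 Finite Alphabets

Let $\mathcal P$ now contain all distributions on $k\ge2$ symbols, and let $d=d_{\rm TV}$. In this case we remove the logarithmic losses and determine the optimal number of undecided arms.

We use the statistic of [3]. For two vectors of counts $X$ and $X'$, put $s_x=X_x+X'_x$ and
$$Z=\sum_{x:\,s_x\ge2}\Big(\frac{(X_x-X'_x)^2}{s_x}-1\Big),\qquad V=|\{x:s_x\ge2\}|,\qquad \Delta(\lambda)=3\sqrt{V\lambda}+4\lambda .$$
Following [7], we reduce $V$ by splitting frequent symbols into several cells. The new step is to learn the splitting from the surviving arms. A better splitting removes more of the arms that differ from the base arm, and their removal improves the next splitting. As in Holm's procedure [13], the testing level depends on the number of survivors.

Let $\tau(r)=C_0T(r)$, where $T$ is given in (2) and $C_0$ is a sufficiently large absolute constant. The function $\tau$ is decreasing.

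> **Algorithm 2** Multiple Hypothesis Testing on a Finite Alphabet
>
> **Input:** $\mathcal M,k,\epsilon,\alpha,\beta$. **Initialize:** $U=\mathcal M$, $t=L(m)$, and $w(x)=1$ for all symbols $x$.
>
> While $U$ is nonempty, run the following *epoch*.
>
> 1. Set $r=|U|$, $N=\min(rt,k)$ and $\lambda=\log\big(60r^3\tau(r)/(\delta t)\big)$. Run $2\lceil2t+\lambda\rceil$ rounds. Cap each Poisson sample size below at $\lceil2t+\lambda\rceil$.
> 2. Take $\mathrm{Poi}(N/r)$ observations from each arm in $U$. Let $Y(x)$ be their total count at $x$, and set $w(x)\leftarrow\lceil w(x)/2\rceil+Y(x)$.
> 3. Take $\mathrm{Poi}(t)$ other observations from each arm in $U\cup\{0\}$. Assign each observation of $x$ uniformly to one of $w(x)$ cells belonging to $x$.
> 4. Reject and remove each $i\in U$ whose cell counts, compared with those of arm $0$, give $Z>\Delta(\lambda)$.
> 5. If $t\ge\tau(r)$, accept all arms in $U$ and **stop**. Otherwise set $t\leftarrow2t$.

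For nonnegative vectors $a$ and $b$, define
$$D(a,b)=\sum_x\frac{(a_x-b_x)^2}{1+a_x+b_x},\qquad Q(a)=\sum_x\min(a_x,1)^2 .$$
The function $D$ is symmetric and convex. For $a_x\ge b_x$, its summand increases with $a_x$. Each summand is therefore at least $(\min(a_x,1)-\min(b_x,1))^2/3$, and so
$$Q(a)\le2Q(b)+6D(a,b). \tag{8}$$
We also use the bound $\mathbb P[\xi>2\mathbb E\xi+\lambda]\le e^{-\lambda}$, valid for Poisson variables and for sums of independent indicators.

**Proposition 5.** *Let $X_x\sim\mathrm{Poi}(a_x)$ and $X'_x\sim\mathrm{Poi}(b_x)$ all be independent, and let $\lambda\ge1$. If $a=b$, then $\mathbb P[Z>\Delta(\lambda)]\le e^{-\lambda}$. In general, with probability at least $1-3e^{-\lambda}$,*
$$Z\le\Delta(\lambda)\quad\Longrightarrow\quad D(a,b)\le C\big(\sqrt{\lambda Q(b)}+\lambda\big).$$

*Proof.* Condition on the totals $s_x$, and consider a cell with total $s\ge2$. Its count difference is a sum of $s$ independent signs with mean $\rho=(a_x-b_x)/(a_x+b_x)$. Write this difference as $s\rho+\sqrt s\,\xi$. Then $\xi$ is centered and $1$-subgaussian, with $\mathbb E\xi^2=1-\rho^2$ and $\mathbb E\xi^4\le3$. The cell contributes
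$$z=(s-1)\rho^2+2\rho\sqrt s\,\xi+(\xi^2-\mathbb E\xi^2).$$

If $\rho=0$, then $\mathbb Ee^{\theta z}\le e^{-\theta}(1-2\theta)^{-1/2}\le e^{2\theta^2}$ for $0\le\theta\le1/4$. Chernoff's bound with $\theta=\min(1/4,\sqrt{\lambda/V})$ proves the first assertion.

For general $\rho$ and $0\le\theta\le1/16$,
$$\mathbb Ee^{-\theta z}\overset{(a)}\le\exp\big(-\theta(s-1)\rho^2+4\theta^2s\rho^2+3\theta^2\big)\overset{(b)}\le\exp\big(-\theta(s-1)\rho^2/2+3\theta^2\big).$$
Step (a) uses the Cauchy–Schwarz inequality and the bound $\mathbb Ee^{-y(\xi^2-\mathbb E\xi^2)}\le e^{y^2\mathbb E\xi^4/2}$ for $y\ge0$. Step (b) uses $s\le2(s-1)$.

Put $\Gamma=\sum_x(s_x-1)_+\rho_x^2$ and take $\theta=\min(1/16,\sqrt{\lambda/V})$. With probability at least $1-e^{-\lambda}$,
$$\Gamma\le2Z+C(\sqrt{V\lambda}+\lambda). \tag{9}$$

We now remove the conditioning. For $\mu=a_x+b_x>0$, write $s_x$ as a sum of $\lceil\mu\rceil$ independent Poisson variables of equal mean. Each is at least $2$ with probability at least $(\mu/\lceil\mu\rceil)^2/6$. The number of those that are at least $2$ does not exceed $(s_x-1)_+$. Since $1-e^{-\rho^2}\ge\rho^2/2$, this gives $\mathbb Ee^{-\Gamma}\le e^{-D/12}$. Hence $D\le12(\Gamma+\lambda)$ with probability at least $1-e^{-\lambda}$.

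Finally, $\mathbb EV\le\sum_x\min(1,(a_x+b_x)^2/2)\le Q(a)+Q(b)$. By (8), $V\le C(Q(b)+D+\lambda)$ with probability at least $1-e^{-\lambda}$.

On these three events, $Z\le\Delta(\lambda)$ implies $D\le C\sqrt{\lambda(Q(b)+D+\lambda)}+C\lambda$. Solving for $D$ completes the proof. □

After splitting, the cell counts of an arm with distribution $p$ have means $tp(x)/w(x)$. For the weights and scale of epoch $j$, the two quantities above become
$$D_j(p,p')=\sum_x\frac{t^2(p(x)-p'(x))^2}{w(x)+t(p(x)+p'(x))},\qquad Q_j(p)=\sum_x\min\Big(\frac{t^2p(x)^2}{w(x)},\,w(x)\Big).$$

**Proposition 6.** *Let $q$ be a distribution and $t\le N$. Suppose that $w(x)\ge1+Y(x)$ for independent $Y(x)\sim\mathrm{Poi}(Nq(x))$. Then $Q_j(q)\le8t^2/N+16\lambda$ with probability at least $1-e^{-\lambda}$.*

*Proof.* Put $\eta=t/N$ and $\mu_x=Nq(x)$. If $Y(x)\ge\mu_x/2$, the term of $x$ is at most $2\eta^2\mu_x$. These terms sum to at most $2\eta^2N$.

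The opposite event $A_x$ has probability at most $e^{-\mu_x/8}$. On it, the term is at most $y_x=\min(\eta\mu_x,\eta^2\mu_x^2)$. We have
$$\mathbb Ee^{y_x\mathbf 1_{A_x}/16}-1\le e^{-\mu_x/8}\,\frac{y_x}{16}\,e^{y_x/16}\le\frac{\eta^2\mu_x^2}{16}e^{-\mu_x/16}\le\frac{\eta^2\mu_x}{e}.$$
Hence $\sum_xy_x\mathbf 1_{A_x}\le16(\lambda+\eta^2N/e)$ with probability at least $1-e^{-\lambda}$. The claim follows because $2+16/e<8$. □

**Theorem 7.** *For total variation on $k$ symbols, Algorithm 2 satisfies (1), and always $S(r)\le CT(r)$ for all $1\le r\le m$. If $m_a\ge1$, then $S\le CT(m_a)$ with probability at least $1-\delta$.*

*Proof.* Give the quantities of epoch $j=0,1,\dots$ the subscript $j$, and write $L=L(m)$.

*Run time.* Step 5 and the monotonicity of $\tau$ give $t_j<2\tau(r_j)$ in every epoch that is run. An epoch with $r_j\ge r$ therefore has $t_j=2^jL<2\tau(r)$ and $\lambda_j\le3L+\log(\tau(r)/t_j)$. The lengths of all such epochs sum to at most $C\tau(r)$, which bounds $S(r)$. If there is no type I error, every epoch has $r_j\ge m_a$, which bounds $S$.

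*Type I error.* Analyze the algorithm with uncapped sample sizes. In epoch $j$, require that no cap is exceeded and that $\sum_xY(x)\le2k+\lambda_j$. Require the conclusions of Proposition 5 for every arm in $U$. If $t_j\le k$, also require the conclusion of Proposition 6 for the average $q_j$ of the arms that begin the epoch.

Given the past, these requirements fail with probability at most $9r_je^{-\lambda_j}$. The total failure probability is at most
$$\sum_{r\ge1}\ \sum_{j:\,t_j<2\tau(r)}\frac{9\delta\,t_j}{60r^2\tau(r)}\le\frac{36}{60}\cdot\frac{\pi^2}6\,\delta\le\delta .$$
Assume from now on that all requirements hold. Then no arm with $p_i=p_0$ is rejected.

*Type II error.* Suppose that arms are accepted in epoch $j^*$. The constants in this part do not depend on $C_0$. Since $\tau(r_j)\le\tau(r_{j^*})\le t_{j^*}$, we have $\lambda_j\le3L(r_j)+j^*-j$.

The number of cells $|w_j|=\sum_xw_j(x)$ satisfies $|w_j|\le|w_{j-1}|/2+3k+\lambda_j$. Hence $|w_j|\le C(k+L+j^*-j)$. Put
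$$v_j=\min\{k,\ \max(t_j/r_j,\ t_j^2/k)\},$$
which is nondecreasing in $j$. Use Proposition 6 when $t_j\le k$, and $Q_j\le|w_j|$ otherwise. In both cases,
$$Q_j(q_j)\le C(v_j+L+j^*-j). \tag{10}$$

We now transfer this bound from the survivors to the base arm. Let $b_j=Q_j(p_0)$, and let $U_j$ be the set of arms that begin epoch $j\ge1$. Then
$$\begin{aligned}
b_j&\overset{(a)}\le2Q_j(q_j)+6\max_{i\in U_j}D_j(p_i,p_0)\\
&\overset{(b)}\le2Q_j(q_j)+48\max_{i\in U_j}D_{j-1}(p_i,p_0)\\
&\overset{(c)}\le2Q_j(q_j)+C\big(\sqrt{\lambda_{j-1}b_{j-1}}+\lambda_{j-1}\big)\\
&\overset{(d)}\le\tfrac12b_{j-1}+C(v_j+L+j^*-j).
\end{aligned}$$
Here (a) uses (8) and convexity, and (b) uses $t_j=2t_{j-1}$ and $w_j\ge w_{j-1}/2$. Step (c) is Proposition 5 for the arms that survived epoch $j-1$. Step (d) uses (10) and the arithmetic–geometric mean inequality.

Since $b_0\le t_0=L$, the recursion gives $b_{j^*}\le C(v_{j^*}+L)$.

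Write $t,r,v$ for the values in epoch $j^*$. For an accepted arm $i$, the Cauchy–Schwarz inequality and Proposition 5 give
$$d_{\rm TV}(p_i,p_0)^2\le\frac{|w_{j^*}|+2t}{4t^2}D_{j^*}(p_i,p_0)\le C\,\frac{k+t}{t^2}\big(\sqrt{L(r)v}+L\big).$$
If $t>k$, the right side is at most $C(\sqrt{kL}+L)/t$. If $t\le k$, it is at most
$$C\Big(\frac{k\sqrt{L(r)/r}}{t^{3/2}}+\frac{\sqrt{kL}}t+\frac{kL}{t^2}\Big).$$
Since $t\ge C_0T(r)$, both bounds are at most $C\epsilon^2/C_0$. This is less than $\epsilon^2$ for large $C_0$, so there is no type II error. □

For $r\ge\epsilon^2\sqrt k$, the first term of (2) dominates. That term is necessary even when $p_0$ is known, as the next proof shows. The hard distributions below are variants of those in [2] and [7], and relative entropy is used as in [8].

**Theorem 8.** *Consider total variation on $k\ge2$ symbols, with $\epsilon\le1/100$ and $1\le r\le m/4$. For every algorithm satisfying (1), there is an instance with $m_a\ge r$ on which $\mathbb P[S(r)\ge cT(r)]\ge1/2$. This holds even if decided arms continue to be observed.*

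*Proof.* Use the symbols $(x,\pm)$ for $x\le k'=\lfloor k/2\rfloor$. Choose a group of $4h\le m$ arms, and give all arms outside it a fixed distribution. The base arm and the group share one marginal distribution for $x$. The base arm and the *plain* arms of the group have fair signs. A *perturbed* arm $i$ has signs of mean $\xi_{ix}\rho_x$ at $x$, where the $\xi_{ix}$ are independent uniform signs. Let $\mathbb P$ perturb a uniformly random set of $2h$ arms of the group.

*Step 1: reduction to one arm.* Suppose that we have data with the following two properties, for every choice of the perturbed set.

- Except with probability $\delta$, the data supply the first $t$ rounds, and all perturbed arms are at distance at least $\epsilon$ from $p_0$.
- Switching one arm between plain and perturbed changes the law of the data by at most $c_1L(h)$ in relative entropy, in both directions.

Here $c_1$ is a small absolute constant. We claim that $\mathbb P[S(h)>t]\ge1/2$.

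The binary relative entropy satisfies $\mathrm{kl}(x,y')\ge c\log(1/y)$ whenever $x\ge0.1$ and $y'\le y\le0.02$. Also, at least one of $\log(h/\alpha)$ and $\log(1/\beta)$ is at least $L(h)/2$. The events $A$ below include the requirement that the data supply $t$ rounds.

In the first case, choose a uniformly random perturbed arm $i$, and let $\mathbb Q$ make it plain. Let $A$ be the event that, by round $t$, arm $i$ is rejected and none of the original plain arms is. Under $\mathbb Q$, given the instance and the run, $i$ is uniform among the $2h+1$ plain arms. Hence $\mathbb Q[A]\le\alpha/(2h+1)$.

In the second case, choose a uniformly random plain arm $i$, and let $\mathbb Q$ perturb it. Let $A$ be the event that $i$ is accepted by round $t$. Then $\mathbb Q[A]\le2\beta$.

In either case, data processing gives $\mathbb P[A]<0.1$. Under $\mathbb P$, arm $i$ is therefore decided by round $t$ with probability at most $0.1+\alpha+\beta+\delta<1/4$. This arm is uniform in a set of $2h$ arms. By Markov's inequality, at least $h$ of them are undecided with probability at least $1/2$. This proves the claim, and some instance in the support of $\mathbb P$ satisfies the same bound.

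*Step 2: the first term $T_1$ of (2).* Take $h=\lfloor m/4\rfloor\ge r$, a uniform marginal, and $\rho_x=\rho=2\epsilon$. The data are $t=\lfloor cT_1\rfloor$ observations per arm. Perturbed arms are at distance exactly $\epsilon$ from $p_0$.

Condition on the switched arm having $s$ observations at $x$, with signs $\sigma_1,\dots,\sigma_s$. The likelihood ratio of these signs is $\Pi=\mathbb E_\xi\prod_l(1+\xi\rho\sigma_l)$. By convexity, both relative entropies are at most $s\rho^2$.

If $s\rho^2\le1$, then $\Pi\ge(1-\rho^2)^{s/2}\ge1/2$, and under fair signs
$$\mathbb E(\Pi-1)^2=\sum_{l\ge2\text{ even}}\binom sl\rho^{2l}\le2s(s-1)\rho^4 .$$
Bounding relative entropy by $\chi^2$ then gives at most $4s(s-1)\rho^4$ in both directions. If $s\rho^2>1$, this bound follows from the previous one.

Summing over $x$ and averaging over the counts gives at most $\min(t\rho^2,\,4t^2\rho^4/k')$. For small $c$ this is at most $c_1L(h)$, since $L(h)\ge L(m)/2$. Step 1 applies, and $S(r)\ge S(h)$.

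*Step 3: the second term $T_2$ of (2).* Take $h=r$ and $t=\lfloor cT_2\rfloor$. We may assume that $cT_2\ge9T_1$, since otherwise Step 2 suffices. Then $t\ge8L(m)$ and
$$rT_2=\frac{k^2L(r)}{\epsilon^4T_2^2}\le k.$$

Declare each $x$ independently *heavy* with probability $\pi=16rt/k'$, and *light* otherwise. For small $c$ we have $\pi\le1/4$. A heavy $x$ has intensity $\eta=1/(4r)$ and $\rho_x=0$. A light $x$ has intensity $\theta=80\epsilon t/k'\le\eta/20$ and $\rho_x=1/2$. The common marginal is proportional to the intensity. As data, give the base arm and each arm of the group independent Poisson counts with these intensities, together with their signs.

Except with probability $2e^{-2rt}$, the number of heavy $x$ lies in $[\pi k'/2,2\pi k']$. The total heavy intensity then lies in $[2t,8t]$, and the total light intensity lies in $[40\epsilon t,80\epsilon t]$. The light mass is thus at least $4\epsilon$, so perturbed arms are at distance at least $\epsilon$ from $p_0$. Given this event, some arm has fewer than $t$ observations with probability at most $(m+1)e^{-t/4}$. The first property in Step 1 follows.

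For the second property, also reveal the $\xi_{ix}$ of all arms other than the switched one. The data at different $x$ are independent, so fix $x$. Let $s$ be the count of the switched arm. Let $\omega$ be the posterior probability that $x$ is light, given everything except that arm's signs. This conditioning information has the same law whether the arm is plain or perturbed.

The likelihood ratio of the signs is $1+\omega(\Pi-1)$, with $\Pi$ as in Step 2 for $\rho=1/2$. We have $2^{-s}\le\Pi\le(3/2)^s$, and $\Pi=1$ for $s\le1$. By the $\chi^2$ bound, both conditional relative entropies are at most $5^s\omega^2\mathbf 1_{s\ge2}$.

By Bayes' rule,
$$\omega\le\pi^{-1}e^{\eta}(\theta/\eta)^s\,\Xi,$$
where $\Xi$ is the light-to-heavy likelihood ratio of the counts of the other $4r$ arms, including the base arm. For Poisson means $\mu\le\mu'$,
$$\mathbb E_{\mathrm{Poi}(\mu)}\frac{d\,\mathrm{Poi}(\mu)}{d\,\mathrm{Poi}(\mu')}=e^{(\mu-\mu')^2/\mu'}\le e^{\mu'}.$$
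Each sign has light intensity at most $3\theta/4$ and heavy intensity $\eta/2$. Hence $\mathbb E[\Xi\mid\text{light}]\le e^{4r\eta}=e$. Given that $x$ is light, $\Xi$ is independent of $s$. Therefore
$$\mathbb E\big[5^s\omega^2\mathbf 1_{s\ge2}\big]=\mathbb E\big[\mathbf 1_{\rm light}\,5^s\omega\,\mathbf 1_{s\ge2}\big]\le\frac{e^2}\pi\sum_{s\ge2}\frac{(5\theta^2/\eta)^s}{s!}\le\frac{C\theta^4}{\pi\eta^2}.$$

Summing over $x$ bounds both relative entropies by $C\epsilon^4t^3r/k^2\le Cc^3L(r)$. For small $c$, Step 1 applies. Together with Step 2, this proves the theorem. □
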